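\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Quasidifferentiability of an Integral Functional in a Nonsmooth Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The note concerns the theorem on which A.~V.~Fominyh's quasidifferential descent method rests. It states that the integral of a quasidifferentiable integrand is quasidifferentiable, and that its subdifferential and superdifferential consist of the measurable selections of those of the integrand. A short proof is given in which the set of selections is described by a system of linear inequalities in $L^2$. The formula for the directional derivative, the convexity and the weak* compactness all follow from this one description. No measurable selection theorem and no passage to subsequences is required. The uniformity assumption on the remainder is weakened to summable domination, and the pointwise minimum condition is derived by the same argument. Two examples clarify the assumption on the remainder.
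\end{abstract}

\section{Introduction}

The problem of steering a nonsmooth system between two given states can be replaced by the minimization of a penalty functional. In paper \cite{Fom} this is done for systems whose right-hand sides are quasidifferentiable in the sense of \cite{DR}. The main theorem there (Theorem~5.2) computes a quasidifferential of an integral functional from that of its integrand. Both the pointwise minimum condition (Theorem~5.3) and the descent method are built on it. The aim of this note is to simplify the proof of that theorem.

Let us review the closest works. The proof in \cite{Fom} consists of two separate arguments. The first one interchanges the maximum and the integral, using the theory of measurable set-valued mappings and the lemma of \cite{Fil}. The second one establishes weak compactness, using almost everywhere convergent subsequences and Mazur's theorem. Paper \cite{FomSub} follows the same plan for subdifferentiable integrands. In paper \cite{Dol} a related theorem is obtained for codifferentiable random integrands under different assumptions, again through Filippov's lemma and Mazur's theorem. The first argument can be replaced by a reference to the general interchange rule \citep[Theorem~14.60]{RW}, but that rule itself rests on measurable selection.

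Here both arguments are replaced by one identity, formula (\ref{key}) below, which is checked by substituting a single type of test function. Its ingredients are classical in convex analysis. The identity is a special case of the description of subgradients of convex integral functionals (see \cite{Roc}, \cite{IL}). The device of extending a linear functional by the Hahn--Banach theorem, representing it by a function and testing it on indicators is borrowed from the proofs of the disintegration theorem of \citet[Theorem~1]{Str}; see \cite{DenRus} for a recent Hahn--Banach approach to that theorem. What is offered here is the resulting proof of Fominyh's theorem. It uses none of the results just listed.

\section{Basic Definitions and Notation}

This section fixes the notation and lists the textbook facts used. Section~3 recalls the control problem. Section~4 contains the main theorem, its proof and the minimum condition. Section~5 gives two examples, Section~6 compares the proof with the earlier one, and Section~7 concludes.

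Let $C_l[0,T]$ and $P_l[0,T]$ be the spaces of continuous and of bounded piecewise continuous functions $[0,T]\to\mathbb R^l$. Both carry the norm $\|\cdot\|$ of the Hilbert space $H=L^2_l[0,T]$, whose scalar product is $\langle y,h\rangle_H=\int_0^T\langle y(t),h(t)\rangle\,dt$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^l$. Measurability is understood in the sense of Lebesgue, and convex compact sets are assumed to be nonempty. The support function of a convex compact set $C\subset\mathbb R^l$ is
$$c(C,\psi)=\max_{a\in C}\langle a,\psi\rangle .$$
It is continuous and sublinear in $\psi$. A compact-valued mapping $F$ on $[0,T]$ is upper semicontinuous if, for all $t$ and $\varepsilon>0$, one has $F(s)\subset F(t)+\varepsilon\mathbb B$ for all $s$ close to $t$.

A function $\varphi(\cdot,t)$ is quasidifferentiable at $\eta\in\mathbb R^l$ if there are convex compact sets $\underline\partial\varphi(\eta,t),\overline\partial\varphi(\eta,t)\subset\mathbb R^l$ such that its one-sided directional derivatives exist and satisfy
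\begin{equation}\label{qd}
\frac{\partial\varphi(\eta,t)}{\partial\psi}
=\max_{a\in\underline\partial\varphi(\eta,t)}\langle a,\psi\rangle
+\min_{b\in\overline\partial\varphi(\eta,t)}\langle b,\psi\rangle
\qquad\forall\psi\in\mathbb R^l .
\end{equation}
For a functional on a normed space the definition is the same, with convex weakly* compact subsets of the dual space.

For $\xi,g\in P_l[0,T]$ and $\alpha>0$ put
$$r_\alpha(t)=\frac{\varphi(\xi(t)+\alpha g(t),t)-\varphi(\xi(t),t)}{\alpha}-\frac{\partial\varphi(\xi(t),t)}{\partial g(t)} .$$
By definition, $r_\alpha(t)\to0$ as $\alpha\downarrow0$ for each $t$. In \cite{Fom} the integrand is assumed to be \emph{absolutely uniformly quasidifferentiable}. As used in the proof there, this means that for every $g$ the convergence $r_\alpha(t)\to0$ is uniform in $t$. (Example~\ref{ex2} shows that the theorem would be false if uniformity were required only for constant $\xi$ and $g$.) We need only the following weaker condition at $\xi$.
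\begin{itemize}
\item[(D)] For every $g\in P_l[0,T]$ there are $\alpha_0>0$ and a summable function $\mu$ such that $|r_\alpha(t)|\leqslant\mu(t)$ for all $t\in[0,T]$ and $\alpha\in(0,\alpha_0)$.
\end{itemize}
Uniform convergence gives (D) with $\mu=1$. Condition (D) also holds, with $\mu=2L|g|$, if $\varphi(\cdot,t)$ is $L$-Lipschitz on $\xi(t)+\rho\mathbb B$, where $L$ and $\rho>0$ do not depend on $t$.

Besides the basic properties of the Lebesgue integral, we use three facts (see, e.g., \cite{Rud}).
\begin{itemize}
\item[(F1)] \emph{Separation in $\mathbb R^l$.} A point $a$ lies in a convex compact set $C$ if and only if $\langle a,\psi\rangle\leqslant c(C,\psi)$ for all $\psi$. By continuity, $\psi\in\mathbb Q^l$ suffice.
\item[(F2)] \emph{The Hahn--Banach and Riesz theorems.} Let $p$ be a real sublinear functional on a Hilbert space $H$ with $p\leqslant\mathrm{const}\,\|\cdot\|$. Then for every $g\in H$ there is $y\in H$ such that $\langle y,g\rangle_H=p(g)$ and $\langle y,h\rangle_H\leqslant p(h)$ for all $h\in H$. (Extend $\lambda g\mapsto\lambda p(g)$ to a linear functional not exceeding $p$. It is bounded, hence is the scalar product with some $y$.)
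\item[(F3)] Closed balls of a Hilbert space are weakly compact.
\end{itemize}

\section{Statement of the Problem and Reduction to a Variational One}

The following problem is studied in \cite{Fom}. One seeks a control $u\in P_m[0,T]$ with $\underline u_j\leqslant u_j(t)\leqslant\overline u_j$, $j=\overline{1,m}$, and a piecewise continuously differentiable trajectory $x$ such that
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t),t),\qquad x(0)=x_0,\qquad x(T)=x_T .
\end{equation}
The function $f$ is continuous, and its components $f_i$, $i=\overline{1,n}$, are quasidifferentiable and locally Lipschitz in $(x,u)$.

Fominyh's reduction treats $z=\dot x$ as a separate variable. Put $l=2n+m$ and $\xi=(x,z,u)\in X=C_n[0,T]\times P_n[0,T]\times P_m[0,T]$. Introduce the residuals
$$e(t)=x(t)-x_0-\int_0^tz(\tau)\,d\tau,\qquad q=x_0+\int_0^Tz(t)\,dt-x_T$$
and the functional
$$I(\xi)=\int_0^T\varphi(\xi(t),t)\,dt+\frac12|q|^2+\frac12\int_0^T|e(t)|^2dt,$$
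where
\begin{equation}\label{phi}
\varphi(\xi,t)=\sum_{i=1}^n|z_i-f_i(x,u,t)|+\sum_{j=1}^m\big(\max\{\underline u_j-u_j,0\}+\max\{u_j-\overline u_j,0\}\big).
\end{equation}
The functional $I$ is nonnegative, and its zeros are exactly the solutions of the control problem. Function (\ref{phi}) is quasidifferentiable, because linear combinations and finite maxima preserve this property \citep{DR}. The two quadratic terms of $I$ together have the Gateaux gradient
$$\gamma(t)=\Big(e(t),\ q-\int_t^Te(\tau)\,d\tau,\ 0_m\Big).$$
So only the first term of $I$ needs to be investigated.

\section{Necessary Minimum Conditions}

We begin with a general integrand. The following statement is Theorem~5.2 of \cite{Fom}, with the uniformity assumption weakened to (D).

\begin{theorem}\label{main}
Let $\varphi\colon\mathbb R^l\times[0,T]\to\mathbb R$ be continuous, let $\xi\in P_l[0,T]$, and let
$$J(\xi)=\int_0^T\varphi(\xi(t),t)\,dt .$$
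Assume that $\varphi(\cdot,t)$ is quasidifferentiable at $\xi(t)$ for each $t$, that \textup{(D)} holds, and that the mappings $A(t)=\underline\partial\varphi(\xi(t),t)$ and $B(t)=\overline\partial\varphi(\xi(t),t)$ are upper semicontinuous. For $y\in H$ denote by $Ry\in(P_l[0,T],\|\cdot\|)^*$ the functional $g\mapsto\langle y,g\rangle_H$, and put
\begin{align*}
\underline\partial J(\xi)&=\{Ry\mid y\in L^\infty_l[0,T],\ y(t)\in A(t)\ \ \forall t\in[0,T]\},\\
\overline\partial J(\xi)&=\{Ry\mid y\in L^\infty_l[0,T],\ y(t)\in B(t)\ \ \forall t\in[0,T]\}.
\end{align*}
Then $J$ is quasidifferentiable at $\xi$. More precisely:

1) for every $g\in P_l[0,T]$ the directional derivative exists, and
\begin{equation}\label{der}
\frac{\partial J(\xi)}{\partial g}=\max_{v\in\underline\partial J(\xi)}v(g)+\min_{w\in\overline\partial J(\xi)}w(g);
\end{equation}

2) the sets $\underline\partial J(\xi)$ and $\overline\partial J(\xi)$ are convex and weakly* compact.
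\end{theorem}

\begin{proof}
Let $F$ be either $A$ or $B$. For $\varepsilon>0$ and $s$ close to $t$ we have $c(F(s),\psi)\leqslant c(F(t),\psi)+\varepsilon|\psi|$ for all $\psi$. Hence the function $(t,\psi)\mapsto c(F(t),\psi)$ is upper semicontinuous. It is therefore Borel, and it is bounded above by some $M$ on the compact set $[0,T]\times\mathbb B$, which means that $F(t)\subset M\mathbb B$ for all $t$. Consequently
$$p_F(h)=\int_0^Tc(F(t),h(t))\,dt$$
is a well-defined sublinear functional on $H$, and $|p_F(h)|\leqslant M\sqrt T\,\|h\|$.

Let $S_F$ be the set of those elements of $H$ that have a representative $y$ with $y(t)\in F(t)$ for all $t$. Such a representative is bounded by $M$, so $\underline\partial J(\xi)=R(S_A)$ and $\overline\partial J(\xi)=R(S_B)$. We claim that
\begin{equation}\label{key}
S_F=\{y\in H\mid\langle y,h\rangle_H\leqslant p_F(h)\ \ \forall h\in H\}.
\end{equation}
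The inclusion $\subset$ follows by integrating $\langle y(t),h(t)\rangle\leqslant c(F(t),h(t))$. Conversely, let $y$ belong to the right-hand side. For $\psi\in\mathbb Q^l$ consider the measurable set
$$E_\psi=\{t\mid\langle y(t),\psi\rangle>c(F(t),\psi)\}$$
and take $h=\psi$ on $E_\psi$ and $h=0$ elsewhere. This gives
$$\int_{E_\psi}\big(\langle y(t),\psi\rangle-c(F(t),\psi)\big)\,dt\leqslant0 .$$
The integrand is positive, so $E_\psi$ is a null set. By (F1), $y(t)\in F(t)$ outside the null set $\bigcup_{\psi\in\mathbb Q^l}E_\psi$. On that set replace $y(t)$ by any point of $F(t)$. This proves (\ref{key}).

\emph{Statement 1).} By (\ref{key}) and (F2),
$$p_F(h)=\max_{y\in S_F}\langle y,h\rangle_H\qquad\forall h\in H;$$
in particular, $S_F$ is nonempty. So the right-hand side of (\ref{der}) equals $p_A(g)-p_B(-g)$. By (\ref{qd}),
$$\frac{\varphi(\xi(t)+\alpha g(t),t)-\varphi(\xi(t),t)}{\alpha}=c(A(t),g(t))-c(B(t),-g(t))+r_\alpha(t).$$
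Thus $r_\alpha$ is bounded and measurable, and integration yields
\begin{equation}\label{quot}
\frac{J(\xi+\alpha g)-J(\xi)}{\alpha}=p_A(g)-p_B(-g)+\int_0^Tr_\alpha(t)\,dt .
\end{equation}
The last term tends to zero by (D) and dominated convergence.

\emph{Statement 2).} The set $S_F$ is bounded, and by (\ref{key}) it is an intersection of weakly closed half-spaces. So it is convex and, by (F3), weakly compact. The map $R$ is linear. It is continuous from the weak to the weak* topology, since $y\mapsto(Ry)(g)=\langle y,g\rangle_H$ is weakly continuous for each $g$. Hence $R(S_F)$ is convex and weakly* compact.
\end{proof}

Now return to the control problem, with $\varphi$ given by (\ref{phi}).

\begin{theorem}\label{min}
Let $\xi=(x,z,u)\in X$ satisfy one of the following conditions:

a) the pair $(x,u)$ solves the control problem (\ref{sys}), and $z=\dot x$;

b) the assumptions of Theorem~\ref{main} hold at $\xi$, and $\partial I(\xi)/\partial g\geqslant0$ for all $g\in X$.

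\noindent Then for almost every $t\in[0,T]$
\begin{equation}\label{inc}
-\overline\partial\varphi(\xi(t),t)\subset\underline\partial\varphi(\xi(t),t)+\gamma(t).
\end{equation}
\end{theorem}

\begin{proof}
With $A$ and $B$ as above, put
$$d(t,\psi)=c(A(t),\psi)-c(B(t),-\psi)+\langle\gamma(t),\psi\rangle .$$
By (F1), inclusion (\ref{inc}) holds at $t$ if $d(t,\psi)\geqslant0$ for all $\psi\in\mathbb Q^l$.

In case a) we have $\gamma=0$, and $\varphi(\xi(t),t)=0$ for almost every $t$. For such $t$ the number $d(t,\psi)$ is a directional derivative of a nonnegative function at one of its zeros, so it is nonnegative.

In case b) formula (\ref{quot}) gives $\int_0^Td(t,g(t))\,dt\geqslant0$ for all $g\in X$. The function $d(t,\cdot)$ is Lipschitz uniformly in $t$, and $X$ is dense in $H$, so this inequality holds for all $g\in H$. Taking $g=\psi$ on the set $\{t\mid d(t,\psi)<0\}$ and $g=0$ elsewhere shows that this set is null. It remains to take the union over $\psi\in\mathbb Q^l$.
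\end{proof}

Case a) gives the necessary condition of Theorem~5.3 in \cite{Fom}, where $\gamma$ is included in the subdifferential. The sufficiency part of that theorem assumes $I(\xi)=0$ and so holds by the construction of $I$. Case b) covers the stationary points sought by the descent method.

\section{Examples}

The first example shows that (D) is strictly weaker than uniform convergence of $r_\alpha$.

\begin{example}
Let $l=T=1$, $\varphi(\eta,t)=|\eta|$, $\xi(t)=t-1/2$ and $g=1$. For $0<\alpha<1$ we have $r_\alpha((1-\alpha)/2)=1$, so the convergence is not uniform. However, $\varphi$ is Lipschitz, so (D) holds. Theorem~\ref{main} applies with $B(t)=\{0\}$ and with $A(t)$ the convex subdifferential of $|\cdot|$ at $\xi(t)$.
\end{example}

The second example shows that the remainder has to be controlled along the curve $\xi(t)$. Uniformity in $t$ at each fixed point of $\mathbb R^l$ is not enough.

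\begin{example}\label{ex2}
Let $l=T=1$ and
$$\varphi(\eta,t)=\frac{\eta^2(\eta-t)^2}{(\eta-t)^2+\eta^8},\qquad\varphi(0,0)=0 .$$
This function is smooth away from $(0,0)$ and satisfies $0\leqslant\varphi\leqslant\eta^2$. Hence it is continuous, and at every fixed $\eta$, including $\eta=0$,
$$\varphi(\eta+\delta,t)=\varphi(\eta,t)+\varphi'_\eta(\eta,t)\,\delta+O(\delta^2)\quad\text{as }\delta\to0,\text{ uniformly in }t\in[0,1].$$
Take the quasidifferential $[\{\varphi'_\eta\},\{0\}]$, and let $\xi(t)=t$ and $g=1$. The function $\varphi(\cdot,t)$ attains its minimum $0$ at $\xi(t)$. So $J(\xi)=0$, and the mappings $A(t)=B(t)=\{0\}$ are constant. Yet for $0<\alpha<1$
$$J(\xi+\alpha g)=\int_\alpha^{1+\alpha}\frac{s^2\alpha^2}{\alpha^2+s^8}\,ds\geqslant\frac12\int_\alpha^{\alpha^{1/4}}s^2\,ds=\frac{\alpha^{3/4}-\alpha^3}{6}.$$
The difference quotient of $J$ tends to $+\infty$, and statement 1) fails. In particular, the uniformity assumption, which a remark in \cite{Fom} describes as redundant, cannot be removed without a substitute such as (D).
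\end{example}

\section{Discussion}

Let us indicate where the simplification comes from. The earlier proofs work with the pointwise definition of $S_F$. They choose a maximizer in $F(t)$ for every $t$ and have to make this choice measurable, which is the role of Filippov's lemma. They then show by another argument that the pointwise constraint survives weak limits.

Under description (\ref{key}) neither question arises. The maximizer is found directly in $L^2$, so it is measurable from the outset. The set $S_F$ is weakly closed because it is given by weakly continuous linear inequalities. Thus the measurability theory of set-valued mappings, Filippov's lemma, the subsequence argument and Mazur's theorem are all removed.

No stronger tool takes their place. Facts (F1)--(F3) say nothing about set-valued mappings or measurability, and the proof in \cite{Fom} already depends on them. The Hahn--Banach theorem enters it through Mazur's theorem, the Riesz theorem through the identification of the dual space, and (F3) is used explicitly. Under the original uniformity assumption even dominated convergence is unnecessary, since the last term of (\ref{quot}) is at most $T\sup_t|r_\alpha(t)|$ in absolute value.

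The proof also shows what each assumption is for. Upper semicontinuity serves only to make the support functions measurable and the sets $F(t)$ uniformly bounded. Condition (D) is used only to pass to the limit in (\ref{quot}). Without it statement 2) remains true, and (\ref{der}) holds if and only if $\int_0^Tr_\alpha(t)\,dt\to0$.

\section{Conclusion}

Both statements of Fominyh's theorem on the quasidifferential of an integral functional have been obtained from the single identity (\ref{key}), under a weaker assumption on the remainder and without measurable selection theorems. The test functions that prove this identity also give the pointwise minimum condition in the control problem.

\begin{thebibliography}{}

\bibitem[Demyanov \& Rubinov(1990)]{DR}
{\it Demyanov V. F., Rubinov A. M.} Foundations of nonsmooth analysis and quasidifferential calculus. 1990. Moscow: Nauka. (in Russian)

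\bibitem[Dentcheva \& Ruszczy\'nski(2025)]{DenRus}
{\it Dentcheva D., Ruszczy\'nski A.} Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization // arXiv:2511.05348.

\bibitem[Dolgopolik(2021)]{Dol}
{\it Dolgopolik M. V.} Codifferentials and quasidifferentials of the expectation of nonsmooth random integrands and two-stage stochastic programming // arXiv:2102.06677.

\bibitem[Filippov(1962)]{Fil}
{\it Filippov A. F.} On certain questions in the theory of optimal control // J. SIAM Control, Ser. A. 1962. V.~1. P.~76--84.

\bibitem[Fominyh(2022a)]{Fom}
{\it Fominyh A. V.} Method of quasidifferential descent in the problem of bringing a nonsmooth system from one point to another // arXiv:2205.00223.

\bibitem[Fominyh(2022b)]{FomSub}
{\it Fominyh A. V.} The subdifferential descent method in a nonsmooth variational problem // arXiv:2205.01093.

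\bibitem[Ioffe \& Levin(1972)]{IL}
{\it Ioffe A. D., Levin V. L.} Subdifferentials of convex functions // Trans. Moscow Math. Soc. 1972. V.~26. P.~1--72.

\bibitem[Rockafellar(1968)]{Roc}
{\it Rockafellar R. T.} Integrals which are convex functionals // Pacific J. Math. 1968. V.~24. P.~525--539.

\bibitem[Rockafellar \& Wets(1998)]{RW}
{\it Rockafellar R. T., Wets R. J.-B.} Variational analysis. 1998. Berlin: Springer.

\bibitem[Rudin(1991)]{Rud}
{\it Rudin W.} Functional analysis. 2nd ed. 1991. New York: McGraw-Hill.

\bibitem[Strassen(1965)]{Str}
{\it Strassen V.} The existence of probability measures with given marginals // Ann. Math. Statist. 1965. V.~36. P.~423--439.

\end{thebibliography}
\end{document}
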